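# Approximate EvTL Synthesis Against an Adversarial Environment Is Decidable for Finite Turn-Based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Evolution Temporal Logic (EvTL) assigns a robustness value to the sequence of probability distributions produced by a software component and its environment. We study the synthesis of software that maximises this value over an infinite, undiscounted horizon when the environment is an adversary. We assume a finite data space and alternating moves. Both players observe the current distribution, and they move the mass in each data state by mixing finitely many rational transition distributions.

For these systems we prove that the optimal robustness of every EvTL formula, with unbounded until allowed, can be computed to any additive precision, together with near-optimal strategies for both players. No ergodicity or stability is assumed. The reason is that a finite game with $N$ tokens follows the game on distributions within $O(1/N)$, for both players and for all time. The proof rests on a convex Lyapunov function for piecewise linear nonexpansive maps. The same abstraction shows that continuous long-run average objectives have a uniform value. For each fixed system the synthesis algorithm takes doubly exponential time (with time bounds in unary), and the problem is 2EXPTIME-hard. We give no bound on how the running time depends on the system.

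## 1 Introduction

In a cyber-physical system, a software component and its environment take turns in changing a common set of data, and the effect of each change is uncertain. Castiglioni, Loreti and Tini [8] describe such a system by its *evolution sequence*, the sequence of the distributions of its data. Their logic EvTL states requirements on this sequence, and its real-valued *robustness* measures the margin by which a requirement holds. They estimate the robustness by simulation, for given software, a known probabilistic environment and a bounded horizon.

A designer usually has none of these three. The software has still to be written, the environment is known only within bounds, and the system should run indefinitely. This leads to the following question.

> *Can one compute the robustness that the best software guarantees, forever, against every admissible environment?*

For finite data spaces and the turn-based model described next, we show that one can, up to any prescribed error.

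### Games on evolution sequences.

In each data state, the software and the environment each have finitely many *options*, which are distributions of the next data state. The players alternate. The one who moves sees the current distribution and chooses, separately in each data state, a mixture of its options. This model contains Markov decision processes (MDPs), interval MDPs and turn-based stochastic games, all read as transformers of distributions [12].

Exact answers are out of reach. Even when nobody has a choice, deciding whether the probability of a state stays below a threshold is as hard as the Positivity problem for linear recurrences [2]. The robustness semantics suggests asking for the value up to an error $\varepsilon$ instead.

### Why a grid is not enough.

The distributions form a compact set, so one may try to divide it into small cells. Over an infinite horizon this fails. Take two absorbing states $a,b$ and a state $s$ that leads to $a$, and start with half of the mass in $a$ and half in $b$. Nothing ever moves. However, an abstraction that records the masses of $a$ and $s$ with precision $1/N$ cannot tell whether $s$ is empty. At each step it allows the mass of $a$ to climb to the next cell. For every large $N$ it therefore has a path on which nearly all the mass ends in $a$.

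With two players there is a further difficulty. The environment may move far less than $1/N$ at each step and still have a large total effect. Moreover, both players act on the same mass, so an error made at the move of one player can be steered afterwards by the other.

### A finite game that stays close forever.

We replace the probability mass by $N$ tokens. After each move the token counts are rounded, and the rounding error is stored and added back $L$ moves later, where $L$ does not depend on $N$. We prove that either player can turn any strategy for this finite game into a strategy for the real one, so that the two plays remain within $C/N$ of each other at all times.

The proof works with test functions, which evolve backwards in time under a min–max operator. A test function lying on a periodic orbit of this operator sees each rounding error cancelled by its later repayment. For the other test functions the cancellation is imperfect, and we pay for the difference with a Lyapunov function. This function has to be *convex*, although the operator is neither convex nor concave, since convexity is what lets one move serve all test functions at once. Its construction is the main technical step.

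### Summary of contributions.

Items 2–4 concern the finite, turn-based systems above, with rational options and observed distributions.

1. We construct polyhedral Lyapunov functions for homogeneous, piecewise linear, nonexpansive maps whose orbits approach periodic orbits of a common period (Theorem 1).
2. We prove that the token game follows the real game within $C/N$ for all time, with $C$ computable (Theorem 2).
3. We compute the optimal undiscounted EvTL robustness, and strategies attaining it, up to any $\varepsilon>0$ (Theorem 3). A similar statement holds for all $\omega$-regular requirements (Corollary 1).
4. We prove that every continuous long-run average reward has a uniform value, which is computable if the reward is (Corollary 2). This covers, for the averaged-distribution semantics, the mean-payoff entropy games left open in [13].

The longer proofs are given in the appendices.

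## 2 Background

**Distributions.** For a finite set $\mathcal D$, let $\Delta(\mathcal D)\subseteq\mathbb R^{\mathcal D}$ be the set of distributions on $\mathcal D$, and let $\delta_d$ be the Dirac distribution at $d$. We measure distributions in the norm $\|\cdot\|_1$ and test functions in the norm $\|\cdot\|_\infty$, and pair them by the scalar product $\langle f,\mu\rangle$.

**The Wasserstein hemimetric.** A *penalty function* is a map $\rho:\mathcal D\to[0,1]$. As in [8], $\mathbf W_\rho(\mu,\nu)$ is the least expectation of $\max\{\rho(d')-\rho(d),0\}$ over the couplings $(d,d')$ of $\mu$ and $\nu$. It satisfies the triangle inequality. A maximal coupling shows that $\mathbf W_\rho(\mu,\nu)\le\|\mu-\nu\|_1$. On rational inputs its value is rational and is found by linear programming.

**Polyhedral functions.** A function is *polyhedral* if it is the maximum of finitely many affine functions. Such functions are convex, and they are closed under sums, maxima and multiplication by nonnegative numbers. A function $h$ is *homogeneous* if $h(sx)=sh(x)$ for $s\ge0$. A map is *nonexpansive* if it is 1-Lipschitz.

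**Results from the literature.** We use the following facts.

- **(F1)** [15, 17] If $\Phi:\mathbb R^n\to\mathbb R^n$ is nonexpansive for $\|\cdot\|_\infty$ and has a fixed point, then every orbit of $\Phi$ converges to a periodic orbit of length at most $3^n$.
- **(F2)** [21] Let $\pi,\pi'$ be probability measures on a compact convex subset of $\mathbb R^n$, with $\int u\,d\pi\le\int u\,d\pi'$ for all continuous convex $u$. Then there are random variables $Y\sim\pi$ and $Y'\sim\pi'$ with $\mathbb E[Y'\mid Y]=Y$.
- **(F3)** [7, 18, 20] In a turn-based game on a finite graph with an $\omega$-regular objective, one player wins, and the winner and a finite-memory winning strategy are computable. For a graph of size $g\ge2$ and an LTL objective with $k$ subformulae, this takes time $g^{2^{O(k)}}$. LTL realisability is 2EXPTIME-hard.
- **(F4)** [11] In a finite turn-based mean-payoff game with value $v$, there is a constant $c$ such that one player can keep the average of the first $k$ weights at least $v-c/k$ for all $k$, and the other can keep it at most $v+c/k$. For rational weights, $v$ is computable.
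- **(F5)** [22] The first-order theory of the ordered field of reals is decidable, and algebraic witnesses for true existential sentences are computable.

## 3 The model

**Definition 1 (Open system).** An *open system* consists of a finite data space $\mathcal D$, a rational initial distribution $\mu_0$, and nonempty finite sets $A(d),B(d)\subseteq\Delta(\mathcal D)$ of rational distributions for each $d\in\mathcal D$. These sets hold the *options* of the software and of the environment, respectively.

We write $n=|\mathcal D|$. The software moves at the even times $t$ and the environment at the odd ones. Put $M_t=A$ for even $t$ and $M_t=B$ for odd $t$. The distributions that can follow $\mu$ at time $t$ form the polytope
$$\mathrm{Post}_t(\mu)=\Big\{\sum_{d\in\mathcal D}\mu(d)\,o_d \;:\; o_d\in\operatorname{conv}M_t(d)\Big\}.$$

**Definition 2 (Plays and strategies).** A *play* is a sequence $\mu_0,\mu_1,\dots$ with $\mu_{t+1}\in\mathrm{Post}_t(\mu_t)$. Its *evolution sequence* is $\mathcal S=(\mathcal S_\tau)_{\tau\ge0}$, where $\mathcal S_\tau=\mu_{2\tau}$. A *strategy* of a player chooses $\mu_{t+1}$ as a function of $\mu_0,\dots,\mu_t$ whenever that player moves.

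Both players thus observe distributions. This is appropriate when the distribution describes a large population of devices, or when the transition probabilities used at earlier moves can be measured.

**Example 1.** A tank has water levels $0,\dots,\ell$, and the overflow level $\ell$ is absorbing. At a level strictly between $0$ and $\ell$, the software may wait, or it may run a pump that lowers the level by one with probability $9/10$. At level $0$ it waits. Below $\ell$, the environment then raises the level by one with any probability in $[0,1/2]$. Its two options are the endpoints of this interval, and its choice may vary with the level and with the whole past.

An interval MDP becomes an open system if we add its state–action pairs as data states. For a turn-based stochastic game, we add a primed copy of each state. The first player sends the mass on her own states to primed successors and leaves the rest in place. The second player then moves the mass on his own states and removes the primes.

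## 4 The token game

### 4.1 A convex Lyapunov function

**Definition 3 (Cyclic system).** Let $L\ge1$. For $j\in\mathbb Z_L$, let $E_j$ be a finite-dimensional real space with a polyhedral norm, and let $T_j:E_j\to E_{j+1}$. We write $E$ for the disjoint union of the $E_j$, and $T:E\to E$ for the union of the $T_j$. A *cycle* is a tuple $g=(g_j)_{j\in\mathbb Z_L}$ with $T_jg_j=g_{j+1}$. For $x\in E_j$ put
$$\|x-g\|=\|x-g_j\|,\qquad \operatorname{dist}(x)=\inf\{\|x-g\| : g\text{ is a cycle}\}.$$
We call $(E,T)$ a *cyclic system* if:

- **(S1)** each $E_j$ is covered by finitely many polyhedral cones, on each of which $T_j$ agrees with a linear map;
- **(S2)** each $T_j$ is nonexpansive;
- **(S3)** for every $x\in E$ there is a cycle $g$ with $\|T^kx-g\|\to0$.

A function on $E$ is called convex, polyhedral or homogeneous if its restriction to each $E_j$ is.

**Theorem 1.** *Every cyclic system has a nonnegative, homogeneous, polyhedral function $h$ such that*
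$$h(x)-h(Tx)\ge\operatorname{dist}(x)\qquad\text{for all }x\in E.$$

*Proof.* See Appendix A. ∎

### 4.2 Tracking a perturbed play

Fix an open system and put $L=2\cdot(3^n)!$. Fix also a player $P$ and a number $\delta>0$. A *tracker* and an *adversary* build a real play $(\mu_t)$ and a virtual sequence of distributions $(\nu_t)$, starting from $\|\mu_0-\nu_0\|_1\le\delta$. At time $t$ they proceed as follows.

1. If $P$ moves at time $t$, the adversary chooses $\nu^*_{t+1}\in\mathrm{Post}_t(\nu_t)$ and the tracker answers with $\mu_{t+1}\in\mathrm{Post}_t(\mu_t)$. Otherwise the adversary chooses $\mu_{t+1}\in\mathrm{Post}_t(\mu_t)$ and the tracker answers with $\nu^*_{t+1}\in\mathrm{Post}_t(\nu_t)$.
2. The adversary replaces $\nu^*_{t+1}$ by any distribution $\nu_{t+1}$ for which
$$R_t=\sum_{0\le s\le t,\ s\equiv t\ (\mathrm{mod}\ L)}(\nu_{s+1}-\nu^*_{s+1})\qquad\text{satisfies}\qquad\|R_t\|_1\le\delta.\tag{1}$$

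The perturbations need not decay, and the sum of their norms may be infinite.

**Lemma 1.** *From the open system one can compute an integer $C_0$ such that, for both choices of $P$ and every $\delta>0$, the tracker can ensure $\|\mu_t-\nu_t\|_1\le C_0\delta$ for all $t$. Each answer is found by solving a linear feasibility problem whose dimensions depend only on the system.*

*Proof.* See Appendix B. ∎

### 4.3 The finite abstraction

Let $I$ be a finite nonempty set. Call $z\in\mathbb R^I$ *balanced* if its entries sum to $0$ and are all greater than $-1$. A balanced vector has $\|z\|_1\le2|I|$.

Suppose that the entries of $y\in\mathbb R^I$ sum to an integer $k\ge0$. Define $\operatorname{round}(y)\in\mathbb N^I$ by placing $k$ tokens one at a time. Each token goes to the first index $i$ at which $y(i)$, minus the number of tokens already on $i$, is largest.

**Lemma 2.** *If $x\in\mathbb R^I$ is nonnegative with integer sum and $z$ is balanced, then $x+z-\operatorname{round}(x+z)$ is balanced.*

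*Proof.* Initially all the remainders exceed $-1$. Before each token is placed they sum to at least $1$, so the largest is positive and still exceeds $-1$ afterwards. At the end they sum to $0$. ∎

Let $Q$ be a common denominator of the entries of all options.

**Definition 4 (Token game).** A position of the game $\mathcal G_N$ consists of:

- a phase $j\in\mathbb Z_L$;
- a vector $k\in\mathbb N^{\mathcal D}$ with sum $N$;
- balanced vectors $z_0,\dots,z_{L-1}\in\frac1Q\mathbb Z^{\mathcal D}$.

Its *distribution* is $k/N$. Initially $j=0$, $k=\operatorname{round}(N\mu_0)$, and all $z_i$ are zero.

The software moves in even phases and the environment in odd ones. The player who moves chooses numbers $k(d,o)\in\mathbb N$, for $o\in M_j(d)$, with $\sum_o k(d,o)=k(d)$. With $x=\sum_{d,o}k(d,o)\,o$, the next position has phase $j+1$ and
$$k'=\operatorname{round}(x+z_j),\qquad z_j'=x+z_j-k',\qquad z_i'=z_i\quad(i\ne j).$$

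Lemma 2 shows that this is again a position. For a fixed system, $\mathcal G_N$ has $O(N^{n-1})$ positions and polynomially many moves.

**Theorem 2.** *From an open system one can compute an integer $C$ with the following property. For every $N\ge1$, every strategy $\sigma$ of either player in $\mathcal G_N$ can be turned into a strategy $\hat\sigma$ of the same player in the open system. For every play $(\mu_t)$ consistent with $\hat\sigma$, some play of $\mathcal G_N$ consistent with $\sigma$ has distributions $(\nu_t)$ with*
$$\|\mu_t-\nu_t\|_1\le C/N\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix C. ∎

The strategy $\hat\sigma$ simulates $\sigma$, keeps a number of real registers that does not depend on $N$, and solves one linear feasibility problem per move. If $\sigma$ has finite memory, then $\hat\sigma$ is a finite program over the reals. This is what we mean below by computing a strategy.

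## 5 Synthesis for the Evolution Temporal Logic

### 5.1 Optimal robustness

We use the logic of [8] with time-independent penalty functions and no discounting, and we allow unbounded intervals.

**Definition 5 (EvTL).** The formulae are
$$\varphi::=\top\mid\mathbf{target}(\xi)^\rho_p\mid\mathbf{brink}(\xi)^\rho_p\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\ \mathcal U^{[a,b]}\varphi,$$
where $\xi\in\Delta(\mathcal D)$, $\rho$ and $p\in[0,1]$ are rational, $a\in\mathbb N$, and $a\le b\in\mathbb N\cup\{\infty\}$. The *robustness* of a sequence $\mathcal S$ at step $\tau$ is given by
$$\begin{aligned}
[\![\top]\!]_{\mathcal S,\tau}&=1,\\
[\![\mathbf{target}(\xi)^\rho_p]\!]_{\mathcal S,\tau}&=p-\mathbf W_\rho(\xi,\mathcal S_\tau),\\
[\![\mathbf{brink}(\xi)^\rho_p]\!]_{\mathcal S,\tau}&=\mathbf W_\rho(\mathcal S_\tau,\xi)-p,\\
[\![\neg\varphi]\!]_{\mathcal S,\tau}&=-[\![\varphi]\!]_{\mathcal S,\tau},\\
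[\![\varphi_1\vee\varphi_2]\!]_{\mathcal S,\tau}&=\max\{[\![\varphi_1]\!]_{\mathcal S,\tau},[\![\varphi_2]\!]_{\mathcal S,\tau}\},\\
[\![\varphi_1\,\mathcal U^{[a,b]}\varphi_2]\!]_{\mathcal S,\tau}&=\sup_{\tau+a\le\tau'\le\tau+b}\min\Big(\{[\![\varphi_2]\!]_{\mathcal S,\tau'}\}\cup\{[\![\varphi_1]\!]_{\mathcal S,\tau''}:\tau+a\le\tau''<\tau'\}\Big).
\end{aligned}$$

We write $[\![\varphi]\!]_{\mathcal S}$ for the robustness at step $0$. Conjunction, implication and the unbounded operators $\Diamond$ and $\Box$ are derived as usual, and $\mathsf X\varphi$ stands for $\top\,\mathcal U^{[1,1]}\varphi$. In the size $|\varphi|$, finite time bounds count in unary.

**Example 2.** For the tank of Example 1, let $\xi_h$ be a hazardous distribution and $\xi_s$ a safe one. The formula
$$\Box\big(\neg\mathbf{brink}(\xi_h)^\rho_{p}\to\Diamond\,\mathbf{target}(\xi_s)^\rho_{p'}\big)$$
asks for a recovery after every hazard. It is a version of the requirement Prop2 of [8] without deadlines.

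The next lemma is the soundness argument of [8, Lemma 1], which extends to unbounded intervals.

**Lemma 3.** *If $\|\mathcal S_\tau-\mathcal S'_\tau\|_1\le\varepsilon$ for all $\tau$, then $|[\![\varphi]\!]_{\mathcal S,\tau}-[\![\varphi]\!]_{\mathcal S',\tau}|\le\varepsilon$ for all $\varphi$ and $\tau$.*

*Proof.* For atoms, use the triangle inequality and $\mathbf W_\rho(\mu,\nu)\le\|\mu-\nu\|_1$. Negation, minima and suprema preserve the bound. ∎

The *value* of $\varphi$ is the supremum over software strategies of the infimum over environment strategies of $[\![\varphi]\!]_{\mathcal S}$.

**Theorem 3.** *Given an open system, a formula $\varphi$ as in Definition 5 and a rational $\varepsilon\in(0,1/2]$, one can compute a rational $v$ together with*

- *a software strategy that guarantees $[\![\varphi]\!]_{\mathcal S}\ge v-\varepsilon$, and*
- *an environment strategy that guarantees $[\![\varphi]\!]_{\mathcal S}\le v+\varepsilon$.*

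*In particular, the value of $\varphi$ is within $\varepsilon$ of $v$. For a fixed system the running time is $(1/\varepsilon)^{2^{O(|\varphi|)}}$.*

*Proof.* Take $N=\lceil C/\varepsilon\rceil$. Let $\Theta$ consist of $1$, the values of the atoms of $\varphi$ on the distributions of $\mathcal G_N$, and the negatives of these numbers. We evaluate formulae on a play of $\mathcal G_N$ by reading its distributions in the even phases. All robustness values then lie in the finite set $\Theta$, so all suprema are attained.

Fix $\theta\in\Theta$. In $\varphi$, replace each atom $\alpha$ (including $\top$) by a Boolean test: $[\![\alpha]\!]\ge\theta$ if it occurs under an even number of negations, and $[\![\alpha]\!]>-\theta$ otherwise. Unfold the finite time bounds by means of $\mathsf X$. The result is an LTL formula with $O(|\varphi|)$ subformulae. A simultaneous induction on the two kinds of test shows that it holds exactly when $[\![\varphi]\!]\ge\theta$.

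Solve these LTL games by (F3), and let $v$ be the largest $\theta$ for which the software wins. Such a $\theta$ exists, because the software wins for $\theta=-1$. The environment wins for the next larger element of $\Theta$, if there is one, and so it can keep the robustness at most $v$. Theorem 2 and Lemma 3 transfer both strategies to the open system, with a loss of at most $\varepsilon$.

For a fixed system, $\mathcal G_N$ has size $(1/\varepsilon)^{O(1)}$, and the time bound follows from (F3). ∎

### 5.2 Other objectives

Theorem 2 does not refer to a logic, so it applies to other requirements too.

**Corollary 1.** *Take an open system, a computable labelling of the rational distributions by a finite alphabet, an $\omega$-regular language $W$ and a rational $\varepsilon>0$. One can compute a strategy of one of the following two kinds:*

- *a software strategy under which every evolution sequence stays within $\varepsilon$ of some sequence whose labels form a word in $W$;*
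- *an environment strategy under which every evolution sequence stays within $\varepsilon$ of some sequence whose labels form a word outside $W$.*

*Proof.* Solve $\mathcal G_N$ for $W$, with $N=\lceil C/\varepsilon\rceil$, and apply Theorem 2 to a strategy of the winner. ∎

**Corollary 2.** *Take an open system and a continuous $r:\Delta(\mathcal D)\to\mathbb R$, and put $\bar r_k=\frac1k\sum_{\tau<k}r(\mathcal S_\tau)$. The game has a uniform value $v$: for each $\varepsilon>0$ there is $k_0$ such that the software can guarantee $\bar r_k\ge v-\varepsilon$ for all $k\ge k_0$, and the environment can guarantee $\bar r_k\le v+\varepsilon$ for all $k\ge k_0$. If $r$ and a modulus of continuity for it are computable, then so is $v$.*

*Proof.* Let $\omega$ be a modulus of continuity of $r$. In $\mathcal G_N$, give weight $2r(\nu)$ to a position with even phase and distribution $\nu$, and weight $0$ to the others. Let $v_N$ be the value of this mean-payoff game.

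By (F4) and Theorem 2, there is a constant $c_N$ such that the software guarantees
$$\bar r_k\ge v_N-\omega(C/N)-c_N/k\qquad\text{for all }k,$$
and the environment guarantees the symmetric upper bound. Playing the strategies for $N$ and $N'$ against each other gives $|v_N-v_{N'}|\le\omega(C/N)+\omega(C/N')$. Hence $v_N$ converges to some $v$, with $|v-v_N|\le\omega(C/N)$, and $v$ is the uniform value. Finally, $v_N$ can be approximated by replacing the weights with nearby rationals. ∎

### 5.3 Limits

The doubly exponential dependence on the formula cannot be avoided.

**Proposition 1.** *There is an open system with eight data states for which it is 2EXPTIME-hard to distinguish the formulae of value at least $1/4$ from those of value at most $-1/4$.*

It also matters that the admissible transitions form polytopes.

**Proposition 2.** *Suppose that the sets $\operatorname{conv}A(d)$ may be replaced by compact convex semialgebraic sets. Then there is a system with three data states and an idle environment that has no finite abstraction. Precisely, no finite rooted graph labelled by distributions has both of these properties: every evolution sequence stays within $1/10$ of some path from the root, and every infinite path from the root stays within $1/10$ of some evolution sequence.*

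Both propositions are proved in Appendix D.

Finally, the options must be chosen separately in each data state. If the software had to use the same action everywhere, the value of a formula $\Diamond\,\mathbf{target}(\xi)^\rho_p$ would encode the value of a probabilistic automaton, which cannot be approximated [16].

## 6 Concluding remarks

We have shown that a finite turn-based system, viewed as a game on distributions, is close to a finite game over an infinite horizon. The robustness semantics of [8] turns this closeness into an algorithm for synthesis.

The nearest earlier work concerns transformers of distributions. Agrawal, Akshay, Genest and Thiagarajan [1] give approximate verification for Markov chains, where nobody makes choices. For MDPs, safety in a polytope is decidable when the initial distribution is not prescribed [4]. With a prescribed initial distribution, the methods of [3, 5] search for certificates of a chosen shape and are complete only relative to that shape. These works have no opponent.

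Doyen [10] treats two-player games with the qualitative objective of synchronising the mass in a set of states. His strategies see individual histories and not distributions, so the results are not comparable with ours.

Krishna, Latha, Reji and Trivedi [13] study turn-based games on distributions with a discounted entropy reward, and leave the mean-payoff variant open. Under their averaged-distribution semantics, the lower and upper values correspond to the two orders in which the players may commit to their moves. Each order gives an open system by the encoding of Section 3, with the entropy or its negative as reward. Corollary 2 therefore shows that both mean-payoff values are computable. We make no claim about their two sampled semantics.

In control theory, two-sided finite abstractions of games are obtained under incremental asymptotic stability [19], while the abstractions of [24] drop stability and give up bisimilarity. Our dynamics are only nonexpansive. In game theory, long-run values may fail to exist for games on beliefs [25] and for gambling games with nonexpansive transitions [14], so Corollary 2 also depends on the particular structure of our model.

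Two ingredients of the proof are borrowed. Carrying rounding errors forward is the idea behind the chairman assignment problem [23] and rotor-router walks [9]. Combining the best responses to separate linear tests into a single move is the idea behind Blackwell approachability [6]. Theorem 1, and its use to bound the effect of carried errors in a game, are new to our knowledge.

Several questions remain. The constant $C$ is found by a search whose termination rests on compactness, so we have no complexity bound in terms of the system, and the algorithm is not meant for practical use. We also leave open the continuous data spaces of [8], software that cannot observe the distribution, and the computability of the value for the curved option sets of Proposition 2.

## A Proof of Theorem 1

We begin with some consequences of the definition.

By (S1), $T$ is homogeneous and $0$ is a cycle. For cycles $g,g'$, the number $\|g_j-g'_j\|$ does not increase with $j\in\mathbb Z_L$, so it is constant. We call it $\|g-g'\|$, and we put $\|g\|=\|g-0\|$. The cycles form a closed cone. Hence each $x$ has a nearest cycle, whose norm is at most $2\|x\|$.

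The function $\operatorname{dist}$ is continuous and homogeneous, and it satisfies
$$\operatorname{dist}(Tx)\le\operatorname{dist}(x)\le\|x\|,\qquad\operatorname{dist}(T^kx)\to0.$$

For a function $u$ on $E$, write $\nabla u(x)=u(x)-u(Tx)$ for its decrease in one step. For every cycle $g$, the function $\|\cdot-g\|$ is polyhedral and its decrease is nonnegative. Let $X_j$ be the closed ball of radius $2$ in $E_j$, and let $X$ be the union of these balls. Then $T(X)\subseteq X$.

Lemmas 4 and 5 give a decrease away from the cycles, and Lemma 6 gives one near a nonzero cycle.

**Lemma 4.** *For every $\gamma>0$ there is a polyhedral $u$ with $\nabla u\ge\operatorname{dist}-\gamma$ on $X$.*

*Proof.* Suppose not. In $C(X)$, the convex set $\{\nabla u-\operatorname{dist}+\gamma: u\text{ polyhedral}\}$ is then disjoint from the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\pi$ on $X$ with
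$$\int(\nabla u-\operatorname{dist}+\gamma)\,d\pi\le0\qquad\text{for all polyhedral }u.$$
Taking $u=0$ gives $\int\operatorname{dist}\,d\pi\ge\gamma$. Let $\pi'$ be the image of $\pi$ under $T$. Replacing $u$ by its large multiples gives
$$\int u\,d\pi\le\int u\,d\pi'.\tag{2}$$
By uniform approximation, (2) holds for every continuous convex $u$ on $X$. We show that $\pi=\pi'$.

The indicator of $X_j$ and its negative are both convex in our sense, so $\pi(X_j)=\pi'(X_j)$. Applying (F2) on each $X_j$ of positive mass, we obtain $Y\sim\pi$ and $Y'\sim\pi'$ that lie in the same $X_j$ and satisfy $\mathbb E[Y'\mid Y]=Y$.

Let $q(x,y)=\|x-y\|^2$ if $x$ and $y$ lie in the same $X_j$, and $q(x,y)=0$ otherwise. Put $J(\alpha,\beta)=\iint q\,d\alpha\,d\beta$. The function $q$ is convex in each variable, and $q(Tx,Ty)\le q(x,y)$. Using (2) twice and then this last inequality, we get
$$J(\pi,\pi)\le J(\pi,\pi')\le J(\pi',\pi')\le J(\pi,\pi).$$
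So these numbers are all equal. The function $y\mapsto\mathbb E\,q(Y',y)-\mathbb E\,q(Y,y)$ is continuous and nonnegative, and its integral against $\pi'$ is zero. It therefore vanishes on the support of $\pi'$.

Fix $y\in X_j$ in this support. On the event $Y\in X_j$, Jensen's inequality gives
$$\|Y-y\|^2\le\mathbb E\big[\|Y'-y\|\bigm|Y\big]^2\le\mathbb E\big[\|Y'-y\|^2\bigm|Y\big].$$
The outer terms have the same integral over this event, so both inequalities are equalities almost surely. Thus $\|Y'-y\|=\|Y-y\|$ almost surely on the event.

This holds simultaneously for all $y$ in a countable dense subset of the support of $\pi'$. Letting $y$ tend to $Y'$ yields $Y=Y'$ almost surely. Hence $\pi=\pi'$, and
$$\gamma\le\int\operatorname{dist}\,d\pi=\int\operatorname{dist}\circ T^k\,d\pi\longrightarrow0$$
by dominated convergence. This is a contradiction. ∎

The function of Lemma 4 may increase slightly near the cycles. We now remove this defect.

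**Lemma 5.** *For every $\eta>0$ there is a polyhedral $v$ such that $\nabla v\ge0$ on $X$, and $\nabla v(x)\ge1$ whenever $x\in X$ and $\operatorname{dist}(x)\ge5\eta$.*

*Proof.* Let $\Omega$ be the compact set of cycles of norm at most $4$. It contains the nearest cycles of all points of $X$. Choose an $\eta$-net $a^1,\dots,a^m$ in $\Omega$, and put
$$\kappa(x)=\big(\|x-a^1\|,\dots,\|x-a^m\|\big)\in\mathbb R^m.$$
For a cycle $g$, the vector $\kappa(g_j)$ does not depend on $j$, and we denote it by $\kappa(g)$. Write $|\cdot|$ for the Euclidean norm, and let $\theta(x)=\min_{g\in\Omega}|\kappa(x)-\kappa(g)|$. For $x\in X$ we have
$$\operatorname{dist}(x)-\eta\le\theta(x)\le\sqrt m\,\operatorname{dist}(x).\tag{3}$$
For the left inequality, given $g$, look at a coordinate $i$ with $\|g-a^i\|\le\eta$. For the right one, take $g$ nearest to $x$.

Choose a finite $\eta$-net $\mathcal Y\subseteq\kappa(X)$. For $y\in\mathcal Y$ put
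$$\Lambda_y(x)=2\langle y,\kappa(x)\rangle-|y|^2=|\kappa(x)|^2-|\kappa(x)-y|^2.$$
Since $y$ has nonnegative entries, $\Lambda_y$ is polyhedral and $\nabla\Lambda_y\ge0$. Call $y$ *near* if it is within $2\eta$ of $\kappa(\Omega)$, and *far* otherwise.

Apply Lemma 4 with $\gamma=\eta/(4\sqrt m)$, and shift and rescale the result. This gives a polyhedral $u$ and a number $\beta>0$ such that, on $X$,
$$0\le u\le\eta^2,\qquad\text{and}\qquad\nabla u(x)\ge\beta\ \text{ whenever }\operatorname{dist}(x)\ge\frac{\eta}{2\sqrt m}.$$
Let $v$ be the maximum of the functions $\Lambda_y$ for near $y$ and $\Lambda_y+u$ for far $y$. Because $\mathcal Y$ is an $\eta$-net, $v\ge|\kappa|^2-\eta^2$ on $X$.

Let $x\in X$, and let $y$ attain the maximum at $Tx$. The last bound and $u\le\eta^2$ give $|\kappa(Tx)-y|\le\sqrt2\,\eta$. There are two cases.

*The point $y$ is far.* Then $\theta(Tx)\ge(2-\sqrt2)\eta\ge\eta/2$. By (3), $\operatorname{dist}(x)\ge\operatorname{dist}(Tx)\ge\eta/(2\sqrt m)$. Therefore
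$$v(Tx)=\Lambda_y(Tx)+u(Tx)\le\Lambda_y(x)+u(x)-\beta\le v(x)-\beta.$$

*The point $y$ is near.* Then $v(Tx)=\Lambda_y(Tx)\le\Lambda_y(x)\le v(x)$. If moreover $\operatorname{dist}(x)\ge5\eta$, then (3) gives $|\kappa(x)-y|\ge\theta(x)-2\eta\ge2\eta$, and so
$$v(Tx)\le\Lambda_y(x)\le|\kappa(x)|^2-4\eta^2\le v(x)-3\eta^2.$$

Dividing $v$ by $\min\{\beta,3\eta^2\}$ completes the proof. ∎

**Lemma 6.** *Assume Theorem 1 for cyclic systems with a smaller value of $\sum_j\dim E_j$. For every cycle $g\ne0$ there are $r>0$ and a polyhedral $w$ such that $\nabla w\ge0$ on $E$, and $\nabla w(x)\ge\operatorname{dist}(x)$ whenever $\|x-g\|\le r$.*

*Proof.* *Step 1: the tangent system.* Consider the cones $\Gamma$ of (S1) that contain $g_j$, and let $A_\Gamma$ be the linear map that agrees with $T_j$ on $\Gamma$. For small $z$, the point $g_j+z$ lies in one of these cones, and it lies in $\Gamma$ exactly when $z\in\Gamma+\mathbb Rg_j$.

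So the cones $\Gamma+\mathbb Rg_j$ cover $E_j$, and setting $T'_j=A_\Gamma$ on $\Gamma+\mathbb Rg_j$ defines a map such that, for some $r>0$ and all $j$,
$$T_j(g_j+z)=g_{j+1}+T'_jz\qquad\text{whenever }\|z\|\le4r.\tag{4}$$
Since $A_\Gamma g_j=g_{j+1}$, we also have
$$T'_j(z+sg_j)=T'_jz+sg_{j+1}\qquad\text{for all }z\in E_j,\ s\in\mathbb R.\tag{5}$$

The map $T'$ satisfies (S1), and it satisfies (S2) by (4) and homogeneity. For (S3), scale $z$ so that $\|z\|\le4r$. Its orbit under $T'$ stays in this ball, so $T^k(g_j+z)=g_{j+k}+T'^kz$. The left side approaches a cycle $g'$ with $\|g'-g\|\le4r$. By (4), $g'-g$ is a cycle of $T'$, and $T'^kz$ approaches it.

*Step 2: the quotient.* By (5), $T'$ induces a map $\bar T$ on the spaces $\bar E_j=E_j/\mathbb Rg_j$. We give these their quotient norms, which are polyhedral, and we write $\bar z$ for the class of $z$.

The images of the cones $\Gamma+\mathbb Rg_j$ witness (S1). Property (S2) follows from (5) and the definition of the quotient norm. Property (S3) holds because cycles project to cycles. Every $g_j$ is nonzero, so the total dimension has dropped. Let $\bar h$ be the function that Theorem 1 gives for $\bar T$, and let $\overline{\operatorname{dist}}$ be the distance to the cycles of $\bar T$.

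We claim that
$$\overline{\operatorname{dist}}(\bar z)\ge\operatorname{dist}(g_j+z)\qquad\text{whenever }z\in E_j,\ \|z\|\le2r.\tag{6}$$
Take a cycle of $\bar T$ nearest to $\bar z$, and lift its $j$-th component to $c\in E_j$ with $\|z-c\|=\overline{\operatorname{dist}}(\bar z)$. Then $T'^Lc=c+sg_j$ for some $s$, and (5) gives $T'^{kL}c=c+ksg_j$. Orbits are bounded, so $s=0$, and $c$ lies on a cycle of $T'$. As $\|c\|\le2\|z\|\le4r$, equation (4) shows that $g_j+c$ lies on a cycle of $T$. This proves (6).

*Step 3: localisation.* Put $\ell(x)=\bar h(\bar x)$. This function is polyhedral, and $0\le\ell(x)\le K\|x-g\|$ for some $K>0$. By (4) and (6), $\nabla\ell(x)\ge\operatorname{dist}(x)$ whenever $\|x-g\|\le2r$. Define
$$w(x)=\max\big\{\ell(x),\ 2K(\|x-g\|-r)\big\}.$$
The second term never increases under $T$.

- If $\|x-g\|\le r$, then $w=\ell$ at both $x$ and $Tx$, so $\nabla w(x)\ge\operatorname{dist}(x)$.
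- If $r<\|x-g\|\le2r$, then neither term increases, so $\nabla w(x)\ge0$.
- If $\|x-g\|>2r$, then $\ell(Tx)\le K\|x-g\|\le2K(\|x-g\|-r)\le w(x)$, so again $\nabla w(x)\ge0$. ∎

*Proof of Theorem 1.* We use induction on $\sum_j\dim E_j$. If this sum is zero, take $h=0$.

Otherwise, consider the compact, possibly empty, set of cycles with norm in $[1/2,3]$. By Lemma 6 we can cover it by finitely many open balls with centres $g^i$ and radii $r_i/2$, where $r_i$ and $w_i$ are given by that lemma for $g^i$. Choose $\eta>0$ with $5\eta\le1/2$ and $5\eta\le r_i/2$ for all $i$. With $v$ from Lemma 5, put $H=2v+\sum_iw_i$.

Every summand of $H$ has nonnegative decrease on $X$. Moreover,
$$\nabla H(x)\ge\operatorname{dist}(x)\qquad\text{whenever }1\le\|x\|\le2.\tag{7}$$
Indeed, if $\operatorname{dist}(x)\ge5\eta$, then $2\nabla v(x)\ge2\ge\operatorname{dist}(x)$. If not, a cycle nearest to $x$ lies in one of the balls. Then $\|x-g^i\|\le r_i$ for some $i$, and $\nabla w_i(x)\ge\operatorname{dist}(x)$.

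It remains to obtain a homogeneous function. Add a constant to $H$ and choose $\alpha>0$ so that $0\le\alpha H\le1/2$ on $X$. Put
$$G(x)=\|x\|+\alpha H(x),\qquad P_j=\{x\in X_j:G(x)\le3/2\}.$$
The polytope $P_j$ contains the unit ball and is contained in the ball of radius $3/2$. Its gauge, $h(x)=\inf\{s>0:x\in sP_j\}$ for $x\in E_j$, is nonnegative, homogeneous and polyhedral.

Let $\lambda\ge1$ be a Lipschitz constant of $G$ on each $E_j$, and put $\alpha'=\min\{2/9,\ 2\alpha/(3\lambda)\}$. Suppose that $h(x)=1$. Then $G(x)=3/2$ and $1\le\|x\|\le3/2$. Put $s=\alpha'\operatorname{dist}(x)$, so that $s\le1/3$. The point $(1+s)Tx$ lies in $X$, and by (7),
$$G\big((1+s)Tx\big)\le G(Tx)+\tfrac32\lambda s\le\tfrac32-\alpha\operatorname{dist}(x)+\tfrac32\lambda s\le\tfrac32.$$
Hence $h(Tx)\le1/(1+s)\le1-s/2$, which means that $\nabla h(x)\ge\frac{\alpha'}2\operatorname{dist}(x)$. By homogeneity this inequality holds on all of $E$. The function $2h/\alpha'$ is as required. ∎

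## B Proof of Lemma 1

**The backward operator.** For $f\in\mathbb R^{\mathcal D}$ define
$$(U_tf)(d)=\begin{cases}\min_{o\in M_t(d)}\langle f,o\rangle&\text{if }P\text{ moves at time }t,\\ \max_{o\in M_t(d)}\langle f,o\rangle&\text{otherwise.}\end{cases}$$
The map $U_t$ depends only on the parity of $t$, fixes $0$, and is nonexpansive for $\|\cdot\|_\infty$.

Whatever the adversary chooses in step 1, for each single $f$ the tracker has an answer with
$$\langle f,\mu_{t+1}-\nu^*_{t+1}\rangle\le\langle U_tf,\mu_t-\nu_t\rangle.\tag{8}$$
Indeed, if $P$ moves, then $\langle f,\nu^*_{t+1}\rangle\ge\langle U_tf,\nu_t\rangle$, and the minimising options give $\langle f,\mu_{t+1}\rangle=\langle U_tf,\mu_t\rangle$. Otherwise $\langle f,\mu_{t+1}\rangle\le\langle U_tf,\mu_t\rangle$, and the maximising options give $\langle f,\nu^*_{t+1}\rangle=\langle U_tf,\nu_t\rangle$.

**A cyclic system.** Give $V=(\mathbb R^{\mathcal D})^{L+1}$ the sup norm. For $F=(f^0,\dots,f^L)\in V$ put
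$$\hat U_tF=(U_tf^0,f^0,\dots,f^{L-1}),\qquad c(F)=\|f^L-f^0\|_\infty.$$
Let every $E_j$ be a copy of $V$, and regard $\hat U_t$ as a map from $E_{-t-1}$ to $E_{-t}$. Properties (S1) and (S2) are immediate, the cones being given by the choice of an optimal option in each data state.

For (S3), apply (F1) to $U_0U_1$ and $U_1U_0$. By the choice of $L$, the first component of every orbit converges along each residue class modulo $L$. After $L$ iterations the other components are delayed copies of the first, so they converge too. By continuity the limits form a cycle.

On a cycle, the last component is the first one delayed by $L$ iterations, so $c$ vanishes there. As $c$ is 2-Lipschitz, we get $c\le2\operatorname{dist}$.

Take the function of Theorem 1, multiply it by $2$ and add the norm. Let $h_t$ be the restriction of the result to $E_{-t}$. Each $h_t$ is a maximum of finitely many linear forms and depends only on $t$ modulo $L$. Since $c(\hat U_tF)\le2\operatorname{dist}(\hat U_tF)\le2\operatorname{dist}(F)$, we have
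$$h_t(F)\ge\|F\|_\infty,\qquad h_t(\hat U_tF)+c(\hat U_tF)\le h_{t+1}(F)\qquad\text{for all }F\in V.\tag{9}$$

**Computability.** For each $k$, the statement that there are maxima of $k$ linear forms $h_0,\dots,h_{L-1}$ satisfying (9) is a first-order sentence over the reals. Using (F5), we test $k=1,2,\dots$ until the sentence is true, which happens by the argument above. We obtain the $h_t$ with algebraic coefficients. We do this for both choices of $P$, and compute an integer $K$ that bounds all these functions on the unit ball. From now on we use only (9).

**The invariant.** Put $R_t=0$ for $t<0$. By (1), $\nu_{t+1}=\nu^*_{t+1}+R_t-R_{t-L}$. Let
$$Z_t=(\mu_t-\nu_t,\ R_{t-L},\ \dots,\ R_{t-1})\in V.$$
The tracker maintains
$$\langle F,Z_t\rangle\le\delta\big(h_t(F)+c(F)\big)\qquad\text{for all }F\in V.\tag{10}$$
This holds at $t=0$, because $\|\mu_0-\nu_0\|_1\le\delta$ and $h_0\ge\|\cdot\|_\infty$.

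Assume (10) at time $t$, and let the adversary make its choice in step 1. Each possible answer of the tracker determines a vector
$$Z^*=(\mu_{t+1}-\nu^*_{t+1}+R_{t-L},\ R_{t-L+1},\ \dots,\ R_{t-1},\ 0).$$
These vectors form a polytope $\mathcal Z$. We have
$$\langle F,Z^*\rangle=\langle f^0,\mu_{t+1}-\nu^*_{t+1}\rangle+\sum_{i=0}^{L-1}\langle f^i,R_{t-L+i}\rangle,$$
$$\langle\hat U_tF,Z_t\rangle=\langle U_tf^0,\mu_t-\nu_t\rangle+\sum_{i=0}^{L-1}\langle f^i,R_{t-L+i}\rangle.$$
Using (8), (10) and (9) in turn, we find for every $F$ that
$$\min_{Z^*\in\mathcal Z}\langle F,Z^*\rangle\le\langle\hat U_tF,Z_t\rangle\le\delta\big(h_t(\hat U_tF)+c(\hat U_tF)\big)\le\delta h_{t+1}(F).\tag{11}$$

Write $h_{t+1}(F)=\max_i\langle F,b_i\rangle$, and let $\mathcal B=\delta\cdot\operatorname{conv}\{b_i\}$. If the polytopes $\mathcal Z$ and $\mathcal B$ were disjoint, some $F$ would separate them strictly, contradicting (11). So the tracker can choose one answer with $Z^*\in\mathcal B$, and finding it is a linear feasibility problem. For definiteness, the tracker takes the lexicographically least such answer.

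Whatever the adversary does in step 2, we have $Z_{t+1}=Z^*+(-R_t,0,\dots,0,R_t)$. Therefore
$$\langle F,Z_{t+1}\rangle\le\delta h_{t+1}(F)+\langle f^L-f^0,R_t\rangle\le\delta\big(h_{t+1}(F)+c(F)\big),$$
which is (10) at time $t+1$.

Finally, take $F=(f,0,\dots,0)$ with $\|f\|_\infty\le1$ in (10). This gives $\|\mu_t-\nu_t\|_1\le(K+1)\delta$, so $C_0=K+1$ will do. ∎

## C Proof of Theorem 2

Let $P$ be the player who owns $\sigma$. Put $m=\sum_d(|A(d)|+|B(d)|)$, which is at least $n$, and $\delta=4m/N$.

The strategy $\hat\sigma$ simulates a play of $\mathcal G_N$, with distributions $\nu_t$, and acts as the tracker of Lemma 1. By Lemma 2, $\|\mu_0-\nu_0\|_1\le2n/N\le\delta$. For each phase $j$ and data state $d$, the strategy also keeps a private balanced vector $z_{j,d}\in\mathbb R^{M_j(d)}$, which is initially zero. Consider a time $t$ with phase $j$ and token vector $k$.

**If $P$ moves,** then $\sigma$ prescribes numbers $k(d,o)$, and hence the vector $x$ of Definition 4. Put $\nu^*_{t+1}=x/N$, which lies in $\mathrm{Post}_t(\nu_t)$. The strategy $\hat\sigma$ plays the tracker's answer $\mu_{t+1}$.

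**If the opponent moves** to $\mu_{t+1}$, then the tracker answers with some $\nu^*_{t+1}\in\mathrm{Post}_t(\nu_t)$. Write
$$N\nu^*_{t+1}=\sum_{d,o}y(d,o)\,o,\qquad y\ge0,\qquad\sum_oy(d,o)=k(d),$$
taking the lexicographically least such $y$. The simulated opponent makes the move $k(d,\cdot)=\operatorname{round}(y(d,\cdot)+z_{j,d})$. The vector $z_{j,d}$ is replaced by $y(d,\cdot)+z_{j,d}-k(d,\cdot)$, which is balanced by Lemma 2.

In both cases the simulated game proceeds by Definition 4. The simulated play is thus consistent with $\sigma$ and is determined by the real history.

It remains to check (1). Put
$$\zeta_j=z_j+\sum_{d,o}z_{j,d}(o)\,o.$$
In both cases, $N(\nu_{t+1}-\nu^*_{t+1})=(k'-x)+(x-N\nu^*_{t+1})$ equals the value of $\zeta_j$ before the move minus its value after the move. The vector $\zeta_j$ starts at zero and changes only in phase $j$. The sum in (1) therefore telescopes to $R_t=-\zeta_j/N$, with $\zeta_j$ taken after the move. All the stored vectors are balanced, so
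$$\|R_t\|_1\le\frac{2n+2m}{N}\le\delta.$$
Lemma 1 now gives the theorem with $C=4mC_0$. ∎

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We reduce from LTL realisability, where in each round the software sets $k$ output bits and the environment then sets $k$ input bits.

First we reduce the number of bits to three: an output $o$, an output marker $m$ and an input $i$. We spread each round over $2k$ steps, and require the software to satisfy
$$m\wedge\Box\Big(m\to\mathsf X^{2k}m\wedge\bigwedge_{0<j<2k}\mathsf X^j\neg m\Big).$$
In the given formula we replace the $j$-th output by $\mathsf X^{j-1}o$, the $j$-th input by $\mathsf X^{k+j-1}i$, the operator $\mathsf X$ by $\mathsf X^{2k}$, and $\alpha\,\mathcal U\beta$ by $(m\to\alpha)\,\mathcal U(m\wedge\beta)$. This translation is polynomial and preserves realisability. Let $\psi$ be the conjunction of the two formulae, in negation normal form.

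Let $\mathcal D=\{0,1\}^3$. The options of the software overwrite $o$ and $m$ with arbitrary values, and those of the environment overwrite $i$.

View a literal $\ell$ as a subset of $\mathcal D$. If $\rho$ is the indicator of its complement and $d\in\ell$, then $\mathbf{target}(\delta_d)^\rho_p$ has robustness $\mu(\ell)+p-1$ at the distribution $\mu$. Replace each literal of $\psi$ by this atom, with $p=1/4$ for outputs and $p=3/4$ for the input. Prefix the result by $\mathsf X$, because $\mathcal S_{\tau+1}$ records the bits chosen in step $\tau$.

Read a bit as true when it has probability at least $1/2$. Suppose that $\psi$ is realisable. The software follows a winning strategy for this reading and writes the same bits in all data states. Every true literal then has robustness at least $1/4$, and by monotonicity so does the whole formula.

If $\psi$ is not realisable, the environment has a winning strategy and follows it in the same way. Every false literal then has robustness at most $-1/4$, and so does the whole formula. ∎

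*Proof of Proposition 2.* We adapt a gambling house from [14, Section 4]. Let $\mathcal D=\{a,b,z\}$ and $\mu_0=\delta_a$. The state $z$ is absorbing. In $b$ the software may choose any mixture of $\delta_a$ and $\delta_b$. In $a$ it may choose any distribution
$$(1-x-y)\delta_a+x\delta_b+y\delta_z\qquad\text{with } x\ge0,\quad y\ge x^2,\quad x+y\le1.$$

By repeating a small $x$ with $y=x^2$, the software moves nearly all the mass from $a$ to $b$, and loses at most a fraction $x$ of it to $z$. It can then return the mass to $a$ without loss. Repeating this with a summable sequence of small values of $x$ gives an evolution sequence in which each of $a$ and $b$ has mass at least $0.9$ infinitely often.

Suppose that the finite graph exists. It then has a reachable closed walk, of some length $K$, through one vertex that gives mass at least $0.8$ to $a$ and another that gives mass at least $0.8$ to $b$. Consider the path that repeats this walk forever. In an evolution sequence close to it, there are infinitely many steps at which $a$ has mass at least $0.7$ and, at most $K$ steps later, $b$ has mass at least $0.7$.

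In each such interval a mass of at least $0.4$ flows from $a$ to $b$. So one of its steps has $\mu(a)x\ge0.4/K$, and this step sends a mass of at least $\mu(a)x^2\ge(0.4/K)^2$ to $z$. Since $z$ is absorbing, this cannot happen infinitely often. ∎
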